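\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{invariant}[theorem]{Invariant}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{$3/2$-EFX and $(1+4/\sqrt{k})$-EFX Pareto Optimal Allocations\\
for $\{1,k\}$-Valued Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely EFX can be approximated by a Pareto optimal (PO) allocation of indivisible chores, when costs are additive and every item costs every agent $1$ or $k$, for a common $k>1$.
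Lin, Wu and Zhou (IJCAI 2025) obtain the ratio $2-1/k$, which tends to $2$ as $k$ grows.
For any number of agents, we give a polynomial-time algorithm whose output is $\min\{3/2,\,1+4/\sqrt{k}\}$-EFX and fractionally PO.
In particular, the best achievable ratio tends to $1$ as $k$ grows.
We also observe that for $k\geq 4$, a four-agent instance of He and Tao has no PO allocation with ratio below $1+1/k$.
\end{abstract}

\section{Introduction}

In the fair allocation of chores, $m$ indivisible tasks must be divided among $n$ agents who may disagree about their costs.
We consider additive costs, and ask for an allocation that is both fair and efficient.

Since envy cannot always be avoided, fairness is usually measured by a relaxation of envy-freeness.
An allocation is envy-free up to one item (EF1) if every agent can remove her envy by dropping a suitable chore from her bundle.
It is envy-free up to any item (EFX) if dropping an arbitrary chore suffices, and $\beta$-EFX if this holds up to a factor $\beta\geq1$.
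The usual requirement of efficiency is Pareto optimality (PO).
Its stronger version, fractional Pareto optimality (fPO), also excludes improvements that split items.

For additive chores, Mahara~\cite{Mahara} proves that EF1 and PO can always be achieved together.
EFX is more demanding: He and Tao~\cite{HT} show that for every $n\geq4$ there is an instance with three cost values and no EFX allocation.
Approximations are therefore necessary.
After an $O(n^2)$ bound by Zhou and Wu~\cite{ZW}, Garg et al.~\cite{GMQ25} prove that $4$-EFX allocations exist, and Garg and Murhekar~\cite{GM26} reduce the factor to $2$.
Qin et al.~\cite{Qin} achieve $3+\varepsilon$ in polynomial time.
These general bounds do not come with Pareto optimality.

More is known for bi-valued instances, or $\{1,k\}$-instances, in which all item costs belong to $\{1,k\}$.
Here EF1 and PO allocations can be found in polynomial time~\cite{EPS,GMQ22,WZZ}.
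Garg et al.~\cite{GMQ25} obtain $3$-EFX and PO allocations.
Lin, Wu and Zhou~\cite{LWZ}, whose work is the closest to ours, improve the ratio to $2-1/k$ and achieve exact EFX for $k=2$.
Garg and Murhekar~\cite{GM26} give another proof of the ratio $2-1/k$.
On the negative side, exact EFX and PO are incompatible for four agents when $k>3$~\cite{HT}.
This leaves a wide gap, especially for large $k$, where the upper bound approaches $2$.

\subsection{Our Results and Techniques}

Our first result is a constant bound that improves on $2-1/k$ for every $k>2$.

\medskip\noindent
{\bf Result 1} (Theorem~\ref{thm:three-halves}){\bf .}
{\em For every $\{1,k\}$-instance, a $3/2$-EFX and fPO allocation can be computed in polynomial time.}
\medskip

Our second result shows that the loss in fairness vanishes as $k$ grows, uniformly in the numbers of agents and items.

\medskip\noindent
{\bf Result 2} (Theorem~\ref{thm:sqrt}){\bf .}
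{\em For every $\{1,k\}$-instance, a $(1+4/\sqrt{k})$-EFX and fPO allocation can be computed in polynomial time.}
\medskip

For comparison, we compute a lower bound from the four-agent instance of He and Tao~\cite{HT}.
For $k>3$, it rules out PO allocations with ratio below $\min\{k/3,\,1+1/k\}$ (Proposition~\ref{prop:lower}).

Like~\cite{LWZ}, we work with market equilibria whose payments are $1$ or $k$.
Their algorithm keeps the payments fixed, and tolerates an agent who earns almost $2k$ next to one who earns $k$.
To do better, we search over the payments as well.
We first build a partial allocation with nearly equal earnings, which we call a \emph{core}, and then try to spread the remaining low payment items in small portions.
If this succeeds, exchanges of items finish the allocation.
If it fails, some group of agents has many items that the other eligible agents find costly, and we would like to raise the payments of these items.

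The difficulty is that the agents of such a group must then give up their high payment items, and too few agents may be left to take them.
Our main observation is that in a core, an agent with a high payment item can collect only a limited number of further low payment items.
We can therefore remove some of these agents from the group at a small loss, and let them take the high payment items of the others (Lemma~\ref{lem:raise}).
Both results follow from this step, with different values of one parameter.

Several ingredients come from earlier work.
Raising the payments of a group, and forming groups along transfer paths, are from the EF1 algorithms of~\cite{EPS,GMQ22,WZZ}.
The exchange in Lemma~\ref{lem:swap} is the chore swap of~\cite{GMQ25,LWZ,GM26}, and Lemma~\ref{lem:balance} refines it.

\subsection{Other Related Work}

\paragraph{Exact EFX for Chores.}
EFX allocations exist when $m\leq2n$~\cite{KMS}, for two types of chores~\cite{ALRS}, and for four bi-valued agents~\cite{HT}.
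They can also be made PO for three bi-valued agents~\cite{GMQ23} and for costs in $\{0,1\}$~\cite{TWYZ}.

\paragraph{EFX for Goods.}
For bi-valued goods, EFX is compatible with PO~\cite{ABFHV}.
The same paper freezes agents in order to control envy, a device that we use in a different form in Lemma~\ref{lem:balance}.
Our cores are built by exchanges with a pool of unallocated items, in the spirit of Chaudhury et al.~\cite{CKMS}.

\section{Preliminary}

Let $N$ be a set of $n$ agents and $M$ a set of $m\geq1$ chores.
Agent $i$ has an additive cost function $c_i$ with $c_i(e)\in\{1,k\}$ for all $e\in M$, where $k>1$ need not be an integer.
Item $e$ is \emph{easy} for $i$ if $c_i(e)=1$, and $S_i$ denotes the set of these items.
An allocation $\bX=(X_i)_{i\in N}$ is a partition of $M$.
Polynomial time refers to $n$, $m$ and the encoding length of $k$.

\begin{definition}[$\beta$-EFX]
An allocation $\bX$ is $\beta$-EFX if $c_i(X_i\setminus\{e\})\leq\beta\cdot c_i(X_j)$ for all $i,j\in N$ and $e\in X_i$.
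\end{definition}

\begin{definition}[PO and fPO]
An allocation is PO if no allocation lowers the cost of some agent without increasing the cost of another.
It is fPO if no fractional allocation does so.
\end{definition}

\paragraph{Fisher Market.}
We describe equilibria with payments in $\{1,k\}$ by two combinatorial objects.
A state determines the payments, and a configuration determines the bundles.

\begin{definition}[State]
A \emph{state} $(\bB,A)$ consists of disjoint sets $B_i\subseteq S_i$ covering $\bigcup_i S_i$, and a set $A\subseteq N$, such that no item of $\bigcup_{i\in A}B_i$ is easy for an agent of $U=N\setminus A$.
The agents in $A$ are \emph{raised}.
The items of $L=\bigcup_{i\in U}B_i$ are \emph{low} and have payment $1$.
The items of $H=M\setminus L$ have payment $k$.
\end{definition}

Every item of $H$ costs $k$ to every unraised agent.
We therefore represent $H$ by $|H|$ identical \emph{tokens}.

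\begin{definition}[Configuration]
Fix a state.
An \emph{assignment} $\bY$ consists of disjoint sets $Y_i\subseteq S_i\cap L$, with $Y_i=\emptyset$ for $i\in A$.
A \emph{configuration} $(\bh,\bY)$ also gives $h_i\geq0$ tokens to each agent $i$, where $\sum_i h_i\leq|H|$.
The remaining tokens are \emph{free}, and an agent with $h_i\geq1$ is a \emph{holder}.
The configuration is \emph{complete} if $\bY$ covers $L$, no token is free, and $h_i\leq|B_i|$ for all $i\in A$.
\end{definition}

We write $\bB_U$ for the assignment that gives $B_i$ to each $i\in U$.
The \emph{earning} of agent $i$ is $p_i=kh_i+|Y_i|$.
Her largest earning after dropping an item, and her view of the bundle of $j$, are
\[
r_i=\begin{cases}p_i-1&\text{if }Y_i\neq\emptyset,\\ \max\{p_i-k,0\}&\text{otherwise,}\end{cases}
\qquad
v_i(j)=\begin{cases}kh_j+c_i(Y_j)&\text{if }i\in U,\\ p_j&\text{if }i\in A.\end{cases}
\]
We always have $v_i(j)\geq p_j$, and for $i\in U$,
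\begin{equation}\label{eq:jump}
v_i(j)<p_j+k-1\quad\Longrightarrow\quad Y_j\subseteq S_i\ \text{ and }\ v_i(j)=p_j.
\end{equation}
Agent $i$ is \emph{$\beta$-satisfied} if $r_i\leq\beta v_i(j)$ for all $j\neq i$.
A configuration is \emph{$\beta$-fair} if it is complete and all agents are $\beta$-satisfied.

\begin{lemma}\label{lem:realize}
A $\beta$-fair configuration of any state yields a $\beta$-EFX and fPO allocation.
\end{lemma}
\begin{proof}
Give each raised agent $i$ any $h_i$ items of $B_i$.
Give each unraised agent $i$ the set $Y_i$ and $h_i$ of the remaining items of $H$.
For $i\in U$ we have $c_i(X_i\setminus\{e\})\leq r_i$ and $c_i(X_j)=v_i(j)$.
For $i\in A$ we have $c_i(X_i\setminus\{e\})=r_i/k$ and $c_i(X_j)\geq|X_j|\geq p_j/k$.
Hence $\bX$ is $\beta$-EFX.

Give weight $1$ to unraised agents and weight $k$ to raised agents.
The weighted cost of an item to any agent is at least its payment, with equality for its owner.
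So $\bX$ minimizes the total weighted cost over all fractional allocations, and is fPO.
\end{proof}

\paragraph{Filling.}
An \emph{extension} of $\bY$ is an assignment $\bY'$ with $|Y'_i|\geq|Y_i|$ for all $i$.
We do not require $Y_i\subseteq Y'_i$.

\begin{lemma}[Filling]\label{lem:fill}
Let $\bY$ be an assignment, and let $u_i\geq|Y_i|$ be an integer or infinite cap for each $i\in U$.
In polynomial time we can compute an extension $\bY'$ of maximum total size subject to $|Y'_i|\leq u_i$.
If $\bY'$ does not cover $L$, we also obtain a non-empty \emph{blocking set} $C\subseteq U$ with the following properties.
\begin{enumerate}
\item[(F1)] Each $i\in C$ has $|Y'_i|=u_i$, and has more than $u_i$ items in some extension of $\bY'$.
\item[(F2)] No low item that is unassigned or held by $C$ is easy for an agent of $U\setminus C$.
\end{enumerate}
If $u_i\geq|B_i|$ for all $i\in U$, then $\bY'$ covers $L$.
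\end{lemma}
\begin{proof}
Draw an arc from each low item to the unraised agents who find it easy, and from each agent to her low items.
While an unassigned item can reach an agent below her cap, augment along the path.
At the end, let $C$ be the set of agents reachable from unassigned items.
Then (F1) and (F2) hold.
Any assignment within the caps contains at most $\sum_{i\in C}u_i$ of the items in (F2), so $\bY'$ has maximum size.
If an item is unassigned, the items in (F2) number more than $\sum_{i\in C}u_i$ and all lie in $\bigcup_{i\in C}B_i$.
This proves the last claim.
\end{proof}

Suppose that we fill again after finding $C$, possibly after agents of $C$ have dropped items.
By (F2), all augmenting paths stay inside $C$.
So the sets outside $C$ do not change, and any new blocking set is contained in $C$.

\paragraph{Greedy Configuration.}
Let $\bY$ cover $L$.
The \emph{greedy configuration} on $\bY$ starts without tokens, and gives all $|H|$ tokens one at a time to a current least earner.

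\begin{lemma}\label{lem:greedy}
Let $z$ be the least earning in the greedy configuration on $\bY$.
\begin{enumerate}
\item[(G1)] No configuration with assignment $\bY$ has least earning above $z$.
\item[(G2)] Every holder earns at most $z+k$.
\item[(G3)] If $|H|+\sum_i\fl{|Y_i|/k}\leq tn$ for an integer $t$, then no agent has more than $t$ tokens.
\end{enumerate}
\end{lemma}
\begin{proof}
Each token goes to an agent earning at most $z$, which gives (G2).
A configuration with least earning above $z$ would therefore give everyone at least as many tokens, and the final least earner strictly more.
This is impossible, so (G1) holds.
If an agent is about to receive token number $t+1$, then $h_i+\fl{|Y_i|/k}\geq t$ for all $i$ while a token is still free.
This contradicts the hypothesis of (G3).
\end{proof}

\section{Reallocating Items and Raising Agents}\label{sec:framework}

This section develops the tools for both results.
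Fix an integer $q$ with $2\leq q\leq k$.
We will take $q=2$ in Section~\ref{sec:three-halves} and $q\approx\sqrt{2k}$ in Section~\ref{sec:sqrt}.

\subsection{The Reallocation Algorithms}

We begin with two ways to finish a complete configuration.
The first applies when the least earning is below $k$.

\begin{lemma}\label{lem:balance}
Let $b\geq1$ and $0\leq w_0<k$ be integers.
Suppose that in a complete configuration each agent has either one token and at most $\min\{b,w_0\}$ low items, or no token and $w_0$ or $w_0+1$ low items.
Then a $(1+\frac{b-1}{k})$-fair configuration can be computed in polynomial time.
\end{lemma}
\begin{proof}
Call a holder \emph{loaded} if she has a low item.
Agents without a token are \emph{active} until they are \emph{frozen}.
Draw an arc $i\to j$ if $j\neq i$ has no token and $Y_j\subseteq S_i$.
We run stages $w=w_0,w_0+1,\ldots$ as long as $w<k$ and an active agent exists.
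During stage $w$, each active agent has $w$ or $w+1$ items.

Suppose that a loaded holder $j_0$ can reach an active agent with $w$ items through active agents.
Take a shortest such path $j_0\to j_1\to\cdots\to j_\ell$, and let $x=|Y_{j_0}|$, so that $1\leq x\leq w$.
Simultaneously, each $j_{a-1}$ takes $w+1-x$ items from $j_a$, and $j_0$ gives her token to $j_\ell$.
Now $j_0,\ldots,j_{\ell-1}$ are active and have $w+1$ items each, while $j_\ell$ has a token and $x-1$ low items.
Only unraised agents take part, so the configuration stays complete.
When no such path remains, we freeze every active agent who has $w$ items or can reach such an agent through active agents.
This ends the stage.

Each exchange reduces the number of low items owned by holders, and there are at most $m+1$ stages.
So the running time is polynomial.
Frozen bundles never change, and the set of agents who are loaded or active never gains a member.
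By the freezing rule, no agent of this set has an arc to a frozen agent.

At the end, agents without a token have at most $\lceil k\rceil$ items, so $r_i\leq k+b-1$ for all $i$.
It remains to consider pairs with $r_i>0$ and $v_i(j)<k$.
Then $i$ is unraised and $i\to j$.
Also $j$ is frozen, since any remaining active agent has at least $k$ items.
Agent $i$ is neither loaded nor active, and $r_i>0$, so she was frozen in some stage $w$.
Agent $j$ cannot have been frozen in an earlier stage.
Thus $r_i\leq w\leq|Y_j|=v_i(j)$.
\end{proof}

The second procedure is for larger earnings, where we can afford to move whole bundles.

\begin{lemma}\label{lem:swap}
Consider a complete configuration with all earnings at least $\lambda>0$.
Let $\beta\geq1$, and let $Q\geq1$ be an integer with $(Q-1)k\leq\beta\lambda$.
Suppose that every agent $i$ with $r_i>\beta\lambda$ satisfies
\[
h_i=Q,\qquad |Y_i|\leq(\beta-1)\lambda+1,\qquad r_i\leq\beta(\lambda+k-1),\qquad h_i\leq|B_j|\ \text{ for all }j\in A.
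\]
Then a $\beta$-fair configuration can be computed in polynomial time.
\end{lemma}
\begin{proof}
We perform swaps, maintaining that all earnings are at least $\lambda$ and that every agent who has taken part in a swap is $\beta$-satisfied.
Let $i$ be an agent who is not $\beta$-satisfied.
She has her original bundle and $r_i>\beta\lambda\geq(Q-1)k$, so $Y_i\neq\emptyset$ and $i\in U$.
Let $j\neq i$ minimize $\mu=v_i(j)$.
Since $\mu<\lambda+k-1$, \eqref{eq:jump} gives $Y_j\subseteq S_i$ and $\mu=p_j$.
Moreover $\beta\mu<r_i\leq Qk+(\beta-1)\mu$, so $\mu<Qk$.

Agent $i$ keeps $Y_i$, takes the whole bundle of $j$ including its tokens, and gives her own $Q$ tokens to $j$.
The configuration stays complete, and both agents earn at least $\mu\geq\lambda$.
We now have $r_j=(Q-1)k\leq\beta\lambda$ and $r_i\leq\mu+(\beta-1)\lambda\leq\beta\mu$.
A later swap between other agents creates one bundle containing an existing bundle, and one bundle of $Q$ tokens.
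So as long as $i$ keeps her new bundle, she views every other bundle as at least $\mu$.
The invariant is maintained, and there are at most $n$ swaps.
\end{proof}

\subsection{Properties of Regular States}

The \emph{supply} of a state is the number of tokens left after each raised agent takes $q$.
The \emph{demand} of an assignment counts the tokens needed to bring all unraised agents to earning at least $qk$:
\[
\Phi=|H|-q|A|,\qquad \Gamma(\bY)=\sum_{i\in U}\bigl(q-\fl{|Y_i|/k}\bigr),\qquad \Gamma=\Gamma(\bB_U).
\]

\begin{definition}[Regular State]
A state is \emph{admissible} if
\begin{enumerate}
\item[(S1)] $|B_i|\geq q$ for all $i\in A$, and $|B_i|\leq qk$ for all $i\in U$;
\item[(S2)] in some configuration with assignment $\bB_U$, all agents earn at least $q$.
\end{enumerate}
It is \emph{regular} if, in addition, $\Phi<\Gamma$.
\end{definition}

The supply of a regular state is an integer in $[0,m]$, and will be our potential.
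Note that $U\neq\emptyset$ in a regular state.

\begin{lemma}\label{lem:interpolate}
Consider an admissible state, and an assignment $\bY$ covering $L$ with $|Y_i|<(q+1)k$ for all $i$.
If $\Gamma(\bY)\leq\Phi\leq\Gamma$, then a $(1+1/q)$-fair configuration can be computed in polynomial time.
\end{lemma}
\begin{proof}
We transform $\bB_U$ towards $\bY$.
For each item, draw an arc from its current owner to its owner in $\bY$.
An agent who has more items than in $\bY$ has larger out-degree than in-degree, so she can reach an agent who has fewer items than in $\bY$.
Moving items along such a path decreases one size and increases another, each by one and towards its target.
The demand changes by at most one.
Within $m$ steps we therefore meet an assignment $\bY'$ with $\Gamma(\bY')=\Phi$ and all sizes below $(q+1)k$.
Give $q-\fl{|Y'_i|/k}$ tokens to every agent $i$.
The configuration is complete by (S1), and all earnings lie in $[qk,(q+1)k)$.
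\end{proof}

The next lemma provides the initial state, and repairs a state in which too many agents have been raised.

\begin{lemma}\label{lem:regular}
The following can be done in polynomial time.
\begin{enumerate}
\item[(1)] Given an instance, compute a regular state or a $(1+\max\{\frac1q,\frac{q-1}{k}\})$-fair configuration.
\item[(2)] Given an admissible state with $\Phi>\Gamma$, compute a regular state with supply greater than $\Gamma$, or a $(1+1/q)$-fair configuration.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), take any state with $A=N$ and put $t_0=0$.
For (2), take the given state and put $t_0=q$.
For $i,j\in A$, draw an arc $i\to j$ if $B_i\cap S_j\neq\emptyset$.
While some $i$ can reach some $j$ with $|B_i|\geq|B_j|+2$, shift one item along each arc of a path from $i$ to $j$.
This decreases $\sum_i|B_i|^2$ and keeps all sizes in $A$ at least $t_0$.

Put $A_{t_0}=A$.
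For $t>t_0$, let $A_t$ consist of the agents of $A$ with more than $t$ items and all agents reachable from them.
These sets are nested, and each $(\bB,A_t)$ is a state.
Sizes are at least $t$ in $A_t$ and at most $t$ in $A\setminus A_t$.
Let $H_t$ be the set of items with payment $k$ in this state, and put
\[
W_t=|H_t|+\sum_{i\notin A_t}\fl{|B_i|/k}\leq m.
\]
We have $W_{t_0}>t_0n$: in (1) because $W_0=m$, and in (2) because $W_q-qn=\Phi-\Gamma$.
Choose the least $t\geq t_0$ with $W_{t+1}\leq(t+1)n$, so that $W_t>tn$.
The agents of $T=A_t\setminus A_{t+1}$ have $t$ or $t+1$ items; let $d$ of them have $t+1$.
The agents of $V=N\setminus A_t$ have at most $tk$ items.
Define
\[
\sigma=|H_{t+1}|-t|A_{t+1}|,\qquad \gamma=\sum_{i\in V}\bigl(t-\fl{|B_i|/k}\bigr).
\]
Then $\sigma+d-\gamma=W_t-tn>0$.

\emph{Case 1: $\sigma\leq\gamma$.}
Use the state $(\bB,A_t)$.
Give each $i\in V$ the set $B_i$ and $t-\fl{|B_i|/k}$ tokens, and give $t$ tokens to each agent of $A_t$.
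Give the remaining $\sigma+d-\gamma\leq d$ tokens to distinct agents of $T$ with $|B_i|=t+1$.
This configuration is complete, with earnings in $[tk,(t+1)k]$.
If $t\geq q$, it is $(1+1/q)$-fair.

\emph{Case 2: $\sigma>\gamma$.}
Use the state $(\bB,A_{t+1})$, and the greedy configuration in which each unraised agent $i$ has $B_i$.
By (G3) nobody has more than $t+1$ tokens, so it is complete.
As $\sigma>\gamma$, there are enough tokens to bring all agents outside $T$ to earning $tk$.
Hence its least earning satisfies $z\geq t$, by (G1).

Suppose that $t\geq q$.
Unraised agents have at most $\max\{qk,t+1\}$ low items.
If $z\geq qk-1$, then by (G2) every agent has $r_i\leq z+k-1\leq(1+1/q)z$, and we are done.
Otherwise $t+1<qk$, so (S1) holds, and $z\geq q$ gives (S2).
The supply is less than the demand, as otherwise (G1) would give $z\geq qk$.
So the state is regular.
In (2), its supply is at least $\sigma>\gamma\geq\Gamma$, because $V$ contains the originally unraised agents.

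It remains to treat $t<q$, which occurs only in (1).
In both cases we have a complete configuration, say with least earning $z$, with the following properties.
All earnings are at most $z+k$, and agents without tokens earn at most $z+1$.
Everyone has at most $q$ low items.
Finally, $h_i\leq|B_j|$ whenever $i$ is unraised and $j$ is raised.

If $z<k$, then $z$ is an integer, and Lemma~\ref{lem:balance} applies with $w_0=z$ and $b=q$.
If $z\geq k$, we apply Lemma~\ref{lem:swap} with $\lambda=z$, $Q=\fl{z/k}+1$ and $\beta=1+(q-1)/k$.
Indeed, an agent with $r_i>\beta z\geq z+q-1$ has exactly $Q$ tokens and at least one low item, so she is unraised.
She also has $|Y_i|\leq q\leq(\beta-1)z+1$ and $r_i\leq z+k-1$.
\end{proof}

\subsection{Computation of Cores}

We now fix a regular state and equalize the earnings, leaving some low items unassigned.

\begin{definition}[Core]
For an integer $\tau\geq q$, a configuration $(\bh,\bY)$ is a \emph{$\tau$-core} if
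\begin{enumerate}
\item[(C1)] $p_i\geq\max\{q,\tau-1\}$ for all $i$;
\item[(C2)] $p_i<\tau+1$ whenever $Y_i\neq\emptyset$;
\item[(C3)] $kh_i+|Y'_i|<\tau+k$ for every holder $i$ and every extension $\bY'$ of $\bY$.
\end{enumerate}
It is \emph{stuck} if no token is free, and some agent $j$ with $p_j<\tau$ has $|Y'_j|=|Y_j|$ in every extension $\bY'$.
\end{definition}

Condition (C3) says that no holder can replace a token by low items and earn at least $\tau$.

\begin{lemma}\label{lem:core}
Given a regular state and an integer $\tau^*\geq q$, we can compute in polynomial time either a stuck $\tau$-core with $\tau\leq\tau^*$, or a $\tau^*$-core with all earnings at least $\tau^*$.
\end{lemma}
\begin{proof}
Start with $\tau=q$.
Each unraised agent with $|B_i|\geq q$ gets $q$ items of $B_i$.
Every other agent gets one token and nothing else; by (S2) there are enough tokens.
Then repeat the first applicable step below.
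\begin{enumerate}
\item If (C3) fails for a holder $i$, take an extension witnessing this and trim all other agents to their previous sizes.
Free one token of $i$, and leave her the fewest low items with which she earns at least $\tau$.
\item If all agents earn at least $\tau$, stop if $\tau=\tau^*$, and otherwise set $\tau\gets\min\{\tau^*,\fl{\min_i p_i}+1\}$.
\item Pick $j$ with $p_j<\tau$.
If some extension gives her more items, increase her size by one and keep all other sizes.
If not, but a token is free, give it to her, and let her drop low items until $p_j<\tau+1$ or $Y_j=\emptyset$.
Otherwise stop.
\end{enumerate}
Each step preserves (C1), (C2) and the bound $p_i<\tau+k$ for all $i$.
Condition (C3) holds whenever we stop, so the output is as claimed.

The tests are done by Lemma~\ref{lem:fill}, with one infinite cap and all other caps equal to the current sizes.
For fixed $\tau$, an agent earning at least $\tau$ continues to do so, and Step 3 brings $j$ to at least $\tau$.
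So Step 3 is completed at most $n$ times, and Step 1 at most $m+n$ times.
There are at most $(m+1)^2$ possible earnings, so $\tau$ takes $O(m^2)$ values.
\end{proof}

\subsection{The Raising Step}

We say that we \emph{improve} a regular state if we compute, in polynomial time, either a regular state with larger supply or a $(1+1/q)$-fair configuration.
For $q\leq\tau\leq(q-1)k$, define
\[
Q=\lceil\tau/k\rceil,\qquad s=q-Q\geq1,\qquad
b_\tau=\begin{cases}q+\max\{\tau-1-q,0\}/q&\text{if }Q=1,\\ q+k\cdot\min\{1,Q/s\}&\text{if }Q\geq2.\end{cases}
\]
By (C3), no agent has more than $Q$ tokens in a $\tau$-core.

\paragraph{High Level Idea.}
Suppose that filling is blocked although every holder in the blocking set has gained $b_\tau$ items.
We let a few of these holders take as many low items as they can.
By (C3) they take so few that a smaller blocking set remains, in which everyone has at least $q$ items.
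We raise this smaller set.
Its old tokens are charged to the demand of the agents who stay outside it.

\begin{lemma}\label{lem:raise}
Let $(\bh,\bY)$ be a $\tau$-core of a regular state, with $\tau\leq(q-1)k$ and with $F$ free tokens.
Let $\bY'$ be obtained from $\bY$ by filling, with blocking set $C$.
Suppose that
\begin{enumerate}
\item[(a)] $|Y'_i|\geq|Y_i|+b_\tau$ for every holder $i\in C$;
\item[(b)] $|Y'_i|\leq qk$ for every $i\notin C$;
\item[(c)] $\sum_{i\in N\setminus C}\bigl(q-h_i-\fl{|Y'_i|/k}\bigr)\geq F+s$.
\end{enumerate}
Then the state can be improved.
\end{lemma}
\begin{proof}
Let $a$ be the number of holders in $C$.
By (C1) and (C3), a holder gains at most $\pi$ items in any extension of $\bY$, where $\pi=\tau-1$ if $Q=1$, and $\pi=k+1$ otherwise.
Put $\ell=\fl{a/q}$ if $Q=1$, and $\ell=\min\{a,\fl{Qa/s}\}$ otherwise.
Then
\begin{equation}\label{eq:count}
\pi\ell+q(a-\ell)\leq b_\tau a
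\qquad\text{and}\qquad
Q(a-\ell)\leq s(\ell+1).
\end{equation}
The first inequality follows from the definition of $b_\tau$.
For $Q=1$, the second is equivalent to $a\leq q\ell+q-1$.
For $Q\geq2$, it holds because either $\ell=a$ or $s(\ell+1)>Qa$.

Choose a set $P$ of $\ell$ holders in $C$.
Trim $Y'_i$ to size $|Y_i|$ for each $i\in C$, and fill again with the caps
\[
u_i=\begin{cases}
\infty&\text{for }i\in P,\\
|Y_i|+q&\text{for the other holders in }C,\\
|Y_i|&\text{for the agents in $C$ without tokens},\\
|Y'_i|&\text{for }i\in U\setminus C.
\end{cases}
\]
The result $\bY''$ extends $\bY$ and agrees with $\bY'$ outside $C$.
By (a) and the first inequality of~\eqref{eq:count}, it has no more items than $\bY'$.
So it leaves an item unassigned, and has a blocking set $C'\subseteq C\setminus P$.

We form a new state with raised set $A\cup C'$.
The agents of $A$ keep their sets $B_i$, and each $i\in U$ gets $Y''_i$.
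Each unassigned low item is added to the set of an agent of $C'$ who finds it easy.
By (F2), this is possible and gives a state.
Let $\Phi'$ and $\Gamma'$ be its supply and demand.

By (F1) and (C1), every $i\in C'$ has $|Y''_i|\geq q$.
At least one further item was added, so $\Phi'>\Phi$.
Agents of $C\setminus C'$ have at most $\tau$ items by (C2) and (C3), and together with (b) this gives (S1).
For (S2), keep the tokens outside $C'$ and give one of the new tokens to each agent of $C'$.
Thus the new state is admissible.

Since $|H|=F+\sum_i h_i$, we have
\[
\Gamma'-\Phi=\sum_{i\in N\setminus C'}\bigl(q-h_i-\fl{|Y''_i|/k}\bigr)-\sum_{i\in C'}h_i-F.
\]
By (c), the terms with $i\notin C$ add up to at least $F+s$.
Each $i\in C\setminus C'$ has $kh_i+|Y''_i|<\tau+k\leq(Q+1)k$, so her term is at least $s$.
There are at least $\ell$ such agents, and $C'$ has at most $Q(a-\ell)$ tokens.
The second inequality of~\eqref{eq:count} now gives $\Gamma'\geq\Phi$.

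If $\Phi'<\Gamma'$, the new state is regular and has larger supply.
If $\Phi'=\Gamma'$, we apply Lemma~\ref{lem:interpolate}.
If $\Phi'>\Gamma'$, Lemma~\ref{lem:regular}(2) gives a $(1+1/q)$-fair configuration or a regular state with supply greater than $\Gamma'\geq\Phi$.
\end{proof}

\begin{corollary}\label{cor:stuck}
Suppose that we have a stuck $\tau$-core of a regular state, with $\tau\leq(q-1)k$, and let $b\geq b_\tau$ be an integer.
In polynomial time we can improve the state or compute a $\beta$-fair configuration, where
\[
\beta=1+\frac{b-1}{k}\quad\text{if }\tau\leq k,\qquad\qquad \beta=1+\frac{b+1}{\tau-1}\quad\text{if }\tau>k.
\]
\end{corollary}
\begin{proof}
Fill with cap $|Y_i|+b$ for unraised holders and cap $|Y_i|$ for the other unraised agents.
By (C2) and (C3), all earnings stay below $\tau+k\leq(Q+1)k\leq qk$.

Suppose that there is a blocking set $C$.
Conditions (a) and (b) of Lemma~\ref{lem:raise} hold, and each term in (c) is at least $s$.
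By (F1), the agent $j$ in the definition of a stuck core lies outside $C$.
As $F=0$, condition (c) holds too, and the state can be improved.

Otherwise the configuration is complete, since nobody has more than $Q<q$ tokens.
If $\tau\leq k$, holders had one token and no low item in the core, and now have at most $\min\{b,\tau-1\}$ low items.
The other agents have $\tau-1$ or $\tau$ items, so Lemma~\ref{lem:balance} applies.

If $\tau>k$, we apply Lemma~\ref{lem:swap} with $\lambda=\tau-1$, so that $\beta\lambda=\tau+b>(Q-1)k$.
An agent with $r_i>\tau+b$ earned more than $\tau+1$ in the core.
There she had exactly $Q$ tokens and no low item.
So she now has at most $b$ low items, and $r_i<\lambda+k\leq\beta(\lambda+k-1)$, as required.
\end{proof}

\section{\texorpdfstring{$3/2$-EFX and PO Allocations for $\{1,k\}$-Instances}{3/2-EFX and PO Allocations}}\label{sec:three-halves}

For $k\leq2$, the $(2-1/k)$-EFX and fPO allocation that~\cite{LWZ} computes in polynomial time is already $3/2$-EFX.
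We therefore assume $k>2$, and set
\[
q=2,\qquad f=\lceil k\rceil-1,\qquad b=\fl{f/2}+1.
\]
We will use the following inequalities:
\begin{equation}\label{eq:constants}
2\leq b\leq f<k\leq f+1\leq\tfrac32f,\qquad \tfrac{f+1}{2}\leq b\leq\tfrac f2+1.
\end{equation}
In particular, $b\geq b_\tau=\max\{2,(\tau+1)/2\}$ for all $2\leq\tau\leq f$.

We build cores only up to level $f$.
Once all agents earn at least $f$, two of them have enough slack to share one more token, and the free tokens can be inserted one by one.

\subsection{Inserting the Free Tokens}

Fix a regular state and a non-empty set $D\subseteq U$, which will receive the tokens.
For the current configuration and $i\in D$, put
\[
z=\min_{j\in D}p_j,\qquad Z=\min\{\tfrac32z,\ z+k-1,\ 2k\},\qquad \mu_i=\min\Bigl\{Z,\ \min_{j\neq i}v_i(j)\Bigr\}.
\]

\begin{invariant}[Insertion Invariant]\label{inv:insert}
The assignment covers $L$, all its sizes are below $3k$, and:
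\begin{enumerate}
\item[(1)] $z\geq f$, and $r_i\leq\frac32\mu_i$ for all $i\in D$;
\item[(2)] every raised agent has exactly two tokens;
\item[(3)] every agent of $U\setminus D$ has earning in $[2k,3k)$, and finds no low item held by $D$ easy;
\item[(4)] if $D\neq U$, then $h_i+|Y_i|\geq2$ for all $i\in D$.
\end{enumerate}
\end{invariant}

\begin{lemma}\label{lem:insert}
From a configuration satisfying Invariant~\ref{inv:insert}, a $3/2$-fair configuration can be computed in polynomial time.
\end{lemma}
\begin{proof}
If no token is free, the configuration is $3/2$-fair.
Indeed, agents of $D$ are satisfied by (1), and raised agents have $r_i=k\leq\frac32f$.
Agents of $U\setminus D$ have $r_i<3k$, and view every bundle as at least $2k$ by (2)--(4).

If $z\geq2k$, everyone earns at least $2k$.
Then $\Gamma(\bY)\leq\sum_{i\in U}h_i\leq\Phi$, and Lemma~\ref{lem:interpolate} applies.

It remains to insert a free token when $z<2k$, preserving the invariant.
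Below, $z$, $Z$ and the values $\mu_l$ refer to the configuration before the insertion.
We have $Z\geq z$, so $\mu_l\geq z$ for all $l\in D$.
Let $i$ be a least earner of $D$.

If $\mu_i=Z$, give the token to $i$.
Then $r_i\leq z+k-1\leq\frac32Z$, because $k-1\leq z<2k$.

Otherwise $\mu_i=v_i(j)<Z$ for some $j\neq i$.
Then $j\in D$, and~\eqref{eq:jump} gives $Y_j\subseteq S_i$ and $p_j=\mu_i$.
Give the token to $j$.
While $Y_j\neq\emptyset$ and $p_j-1>\frac32z$, move a low item from $j$ to $i$.
If $j$ keeps a low item, then $r_j\leq\frac32z$.
If not, then $r_j\leq\mu_i<Z\leq\frac32z$.
In both cases $r_j\leq\frac32\mu_j$.

Suppose that $x\geq1$ items were moved.
The test before the last move shows that the final earning of $j$ satisfies
\begin{equation}\label{eq:final}
\mu_i+k-x>\tfrac32z.
\end{equation}
Hence $x<k$, so $i$ has fewer than $3k$ low items, and
\[
r_i=z+x-1<\mu_i+(k-1)-\tfrac z2\leq\mu_i+\tfrac z2\leq\tfrac32\mu_i.
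\]

Finally, a bundle loses items only if~\eqref{eq:final} applies to it.
In that case its new earning exceeds $\frac32z\geq\max\{Z,k\}$.
So none of $z$, $Z$ and the values $\mu_l$ decreases, and (4) is preserved.
Conditions (2) and (3) are unaffected.
\end{proof}

\subsection{Analysis of the Algorithm}

\begin{lemma}\label{lem:round-A}
Given a regular state, we can in polynomial time improve it or compute a $3/2$-fair configuration.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:core} with $\tau^*=f$.
If the core is stuck, Corollary~\ref{cor:stuck} suffices, since $b-1\leq f/2<k/2$.
Otherwise we have an $f$-core with all earnings at least $f$.
Each agent has either exactly $f$ low items and no token, or one token and no low item.
Fill with cap $|Y_i|+b$ for \emph{every} unraised agent.
All earnings are now at most $k+b<2k$.

\emph{Case 1: all low items are assigned.}
Suppose that a holder $i$ with $b$ low items has $v_i(j)<k$ for some $j$.
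Then $j$ has no token and exactly $f$ items, all easy for $i$.
Let $i$ give her token to $j$ and take $f+1-b$ of these items.
Now $i$ has $f+1$ items, and $j$ has a token and $b-1$ low items.
This reduces the number of holders with $b$ low items, so after at most $n$ repetitions no such pair remains.

At this point, a holder with $b$ low items has $r_i=k+b-1\leq\frac32k$, and views every other bundle as at least $k$.
Every other agent has $r_i\leq f+b-1\leq\frac32f$, and all earnings are at least $f$.
Give a second token to each raised agent, as long as free tokens last.
Such an agent has $r_i=k\leq\frac32f$.
If the tokens run out, the configuration is $3/2$-fair.
Otherwise Invariant~\ref{inv:insert} holds with $D=U$, because $z\geq f$ implies $Z\geq k$.
We finish by Lemma~\ref{lem:insert}.

\emph{Case 2: there is a blocking set $C$.}
Let $F$ be the number of free tokens, and put $\Delta=\sum_{i\in N\setminus C}(2-\fl{p_i/k})$.
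If $\Delta\geq F+1$, Lemma~\ref{lem:raise} applies with $Q=s=1$ and improves the state.

Otherwise, use $\Delta$ free tokens to bring every agent outside $C$ to an earning in $[2k,3k)$.
Raised agents then have two tokens.
Fill again, with cap $\fl{2k}$ for every unraised agent.
By (S1) this covers $L$, and it changes only the sets of agents in $C$.

Each agent of $C$ has at least $b\geq2$ low items and earns at least $f+b$.
She earns at most $2k$: by the cap if she has no token, and by (C3) if she has one.
Taking $D=C$, we get $\mu_i\geq f+b$ for all $i\in D$, and by~\eqref{eq:constants},
\[
r_i\leq2k-1\leq2f+1\leq\frac32\cdot\frac{3f+1}{2}\leq\frac32(f+b).
\]
Together with (F2), this establishes Invariant~\ref{inv:insert}, and we finish by Lemma~\ref{lem:insert}.
\end{proof}

The algorithm starts with Lemma~\ref{lem:regular}(1), and applies Lemma~\ref{lem:round-A} until it obtains a fair configuration.
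Each round that does not finish increases the supply, so there are at most $m+1$ rounds.
As $q=2<k$, every configuration returned is $3/2$-fair.
Lemma~\ref{lem:realize} then gives our first result.

\begin{theorem}\label{thm:three-halves}
For every $\{1,k\}$-instance, a $3/2$-EFX and fPO allocation can be computed in polynomial time.
\end{theorem}

\section{\texorpdfstring{$(1+4/\sqrt{k})$-EFX and PO Allocations for $\{1,k\}$-Instances}{(1+4/sqrt(k))-EFX and PO Allocations}}\label{sec:sqrt}

\subsection{Analysis of the Algorithm}

For $k\leq64$ the bound follows from Theorem~\ref{thm:three-halves}.
Assume $k>64$, and set
\[
q=\lceil\sqrt{2k}\,\rceil+2\leq k,\qquad \varepsilon=\frac{q+2+2k/(q-2)}{k-1}.
\]
Then
\begin{equation}\label{eq:eps}
\max\Bigl\{\frac1{q-2},\ \frac qk+\frac1q\Bigr\}\leq\varepsilon\leq\frac{2\sqrt{2k}+5}{k-1}
\leq\frac{64}{63}\Bigl(2\sqrt2+\frac58\Bigr)\frac1{\sqrt k}<\frac4{\sqrt k}.
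\end{equation}

\begin{lemma}\label{lem:round-B}
Given a regular state, we can in polynomial time improve it or compute a $(1+\varepsilon)$-fair configuration.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:core} with $\tau^*=\fl{(q-1)k}$.

Suppose that we get a stuck $\tau$-core.
We use Corollary~\ref{cor:stuck} with $b=\lceil b_\tau\rceil$.
If $\tau\leq k$, then $(b-1)/k\leq q/k+1/q\leq\varepsilon$.
If $\tau>k$, then $Q\geq2$, and we have
\[
\min\Bigl\{1,\frac{Q}{q-Q}\Bigr\}\leq\frac{2(Q-1)}{q-2}.
\]
For $Q\geq q/2$ this holds because the right side is at least $1$.
For $2\leq Q\leq q/2$ it follows from $2(Q-1)(q-Q)-Q(q-2)=(Q-2)(q-2Q)\geq0$.
Since $(Q-1)k<\tau$, we obtain
\[
\frac{b+1}{\tau-1}\leq\frac{q+2+2\tau/(q-2)}{\tau-1}\leq\varepsilon,
\]
where the last step uses that the middle expression decreases in $\tau$.

Now suppose that we get a core with all earnings at least $\tau^*$.
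Fill with cap $\fl{qk}$ for every unraised agent.
By (S1), the resulting assignment $\bY'$ covers $L$.
If $\Gamma(\bY')\leq\Phi$, Lemma~\ref{lem:interpolate} applies.
Otherwise $|H|+\sum_i\fl{|Y'_i|/k}<qn$, so the greedy configuration on $\bY'$ is complete by (G3) and (S1).
By (G1), its least earning satisfies $z\geq\tau^*\geq(q-2)k$.
Holders earn at most $z+k$, and the other agents earn at most $qk<z+k+1$.
Hence $r_i\leq z+k\leq(1+\frac1{q-2})z\leq(1+\varepsilon)z$ for all $i$.
\end{proof}

As before, we start with Lemma~\ref{lem:regular}(1) and apply Lemma~\ref{lem:round-B} at most $m+1$ times.
By~\eqref{eq:eps}, every configuration returned is $(1+\varepsilon)$-fair.
Lemma~\ref{lem:realize} gives our second result.

\begin{theorem}\label{thm:sqrt}
For every $\{1,k\}$-instance, a $(1+4/\sqrt{k})$-EFX and fPO allocation can be computed in polynomial time.
\end{theorem}

\subsection{A Lower Bound}

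He and Tao~\cite[Theorem 2]{HT} use the following instance to separate exact EFX from PO.
There are two teams of two agents, and nine items.
Three \emph{common} items cost $k$ to everyone.
Each team has three items that cost $1$ to its members and $k$ to the other team.
We record the approximation gap that this instance gives.

\begin{proposition}\label{prop:lower}
Let $k>3$.
If an allocation for this instance is $\beta$-EFX and PO, then $\beta\geq\min\{k/3,\,1+1/k\}$.
\end{proposition}
\begin{proof}
Call the cost of an agent's bundle without its cheapest item her \emph{residual}.

Suppose first that one team, say team I, has an item that is easy for team II.
Then team II has only items that it finds easy, since otherwise a swap is a Pareto improvement.
So some bundle of team II has at most one item.
Team I has its three easy items and at least four others, so one of its members has residual at least $2k$.
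Thus $\beta\geq2$.

Now suppose that each team has its own easy items, and that team I has at least two common items.
If it has all three, some bundle of team II again has at most one item.
Either the member of team I with at least two common items has a third item, or her partner has residual $k+2$.
In both cases $\beta\geq1+1/k$.

Finally, let team II have one common item.
If its owner has another item, her residual is at least $k$ and her partner's bundle costs her at most $2$, so $\beta\geq k/2$.
Otherwise her bundle costs $k$ to everyone.
If each member of team I has a common item, one of them has residual at least $k+1$, so $\beta\geq1+1/k$.
If one member has both, her residual is at least $k$ and her partner's bundle costs her at most $3$, so $\beta\geq k/3$.
\end{proof}

\section{Conclusion and Open Problems}

Let $\beta^*(k)$ be the least $\beta$ such that every $\{1,k\}$-instance has a $\beta$-EFX and PO allocation.
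For $k\geq4$ we have shown that
\[
1+\frac1k\ \leq\ \beta^*(k)\ \leq\ \min\Bigl\{\frac32,\ 1+\frac4{\sqrt k}\Bigr\}.
\]
The upper bound holds for all $k>1$, with fPO and in polynomial time.
This determines the limit of $\beta^*(k)$, but leaves the rate of convergence between $1/k$ and $1/\sqrt{k}$.
The worst ratio over all $k$ is also open.
It is at most $3/2$, and Proposition~\ref{prop:lower} with $k=(3+\sqrt{21})/2$ shows that it is at least $(3+\sqrt{21})/6>1.26$.
Finally, our tokens rely on all agents sharing the same $k$.
We do not know whether similar bounds hold when each agent has her own pair of cost values.

\end{document}
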